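# Online Learning and Pricing for Network Revenue Management with Reusable Resources: A Proof without Mixing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Shi, and Shen (2022) study a firm that learns to price $J$ products served by a network of reusable resources. Their main theorem bounds the regret of a batched UCB algorithm by $\tilde O(J\sqrt{XT})$, for $X$ candidate prices and $T$ periods. Its proof rests on the mixing time of a Jackson network. We give a short, self-contained proof in which one busy-period inequality replaces the mixing analysis, and two of their assumptions are dropped. The statement also needs a correction. The bound holds for the published algorithm on every fixed instance, but not uniformly over instances: with about $\log^2 T$ prices, that algorithm can incur linear regret. The uniform bound holds once batches are counted separately for each price.

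## 1 Introduction

In network revenue management (NRM) with reusable resources, a customer occupies servers for a while and then releases them, as in cloud computing. When demand is unknown, the firm must experiment with prices, and every experiment disturbs the queues. Jia, Shi, and Shen (2022), henceforth JSS, control this disturbance by arguing that the network returns to steady state after each price change. This paper shows that the regret can be bounded without any reference to steady state.

### 1.1 Problem Description

In each period the firm posts a price vector from a finite menu. Customers arrive at unknown, price-dependent Poisson rates. Each customer visits the resources that her product requires, in order, and waits wherever all units are busy. The firm wants to earn nearly as much as a policy that knows the rates.

### 1.2 Main Results and Contributions

Arrivals do not depend on congestion, and no customer is turned away. The queues therefore affect revenue only through the bills still unpaid at time $T$. Our analysis is built on this observation.

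**(Queueing Analysis.)** Under *every* pricing policy, with high probability, all customers leave within time $O(\log T)$ of entering. The expected unpaid amount is thus logarithmic (Proposition 3). This replaces both network coupling propositions of JSS, their virtual and alternative queues, and the two M/M/c mixing results they import. Their Assumptions 3 (product-form demand) and 5 (change of rates) are not needed.

**(Regret Analysis.)** What remains is a bandit problem with no queues in it. A Chernoff bound and the Cauchy–Schwarz inequality give the uniform bound $\tilde O(J\sqrt{XT})$ when each price has its own batch counter (Theorem 1(a)). One further step covers the unmodified algorithm on every fixed instance (Theorem 1(b)).

**(Correction.)** For the unmodified algorithm, the uniform bound is false (Proposition 4), so some change is unavoidable.

We treat Theorem 1 of JSS. Their Thompson sampling and duration-dependent payment variants are not considered.

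### 1.3 Literature Review

**Demand Learning in Queues.** The closest work is JSS, whose argument is the only one we know for this theorem. It builds on the single-resource analysis of Jia et al. (2024). In related single-queue models, Chen et al. (2024) estimate convergence to steady state, and Chen et al. (2026) change policies only between regenerative cycles.

**Delay Bounds in Acyclic Networks.** Our queueing tools come from network calculus. Deducing delays from a bound on the work arriving in every interval goes back to Cruz (1991). The stochastic version with exponential moments is due to Yaron and Sidi (1993) and Chang (1994). Adler and Rosén (2005) show that serving the oldest packet first gives delays linear in the depth of an acyclic network. We prove the version needed here, with several servers per resource and adaptively chosen rates.

**Batched Bandits.** Geometric epochs with one counter per arm are the idea of UCB2 (Auer et al. 2002), and the bandit step of Theorem 1(a) is the standard UCB argument. Simchi-Levi and Xu (2019) show in general that too few switches force large regret. Proposition 4 is a concrete instance of this effect.

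## 2 Problem Formulation

There are $I$ resources and $J$ products. Resource $i$ has $c_i\le\bar c$ units, and each product has a fixed route of resources. The system starts empty. For each period $t=1,\dots,T$, which is the interval $(t-1,t]$, the firm uses its past observations to choose a price $\mathbf x$ from a set $\mathcal X\subset[0,\bar p]^J$ of size $X$.

Under $\mathbf x$, customers for the products enter as independent Poisson processes with rates $\alpha_j(\mathbf x)$. A customer for product $j$ keeps the terms under which she entered. She needs an independent exponential service time of rate $\mu_i(\mathbf x)$ at each resource $i$ on her route. She owes $x_j$, which may be collected at any time between her entry and her exit. Let $\lambda_i(\mathbf x)$ be the total arrival rate of the products that use resource $i$.

We use the following assumptions of JSS, together with their condition $\log T\ge4$.

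**Assumption 1.** *(Turn-on products.)* For each $\mathbf x$, the firm knows the set $\mathcal J_{\rm on}(\mathbf x)$ of products with positive demand.

Let $[\underline\alpha,\bar\alpha]$, with $\underline\alpha>0$, be an interval containing all the positive rates $\alpha_j(\mathbf x)$.

**Assumption 2.** *(Acyclic routes.)* The resources are divided into layers $1,\dots,L$, and the layer strictly increases along every route.

**Assumption 3.** *(Stability.)* $\theta:=\min_{i,\mathbf x}\big(\mu_i(\mathbf x)-\lambda_i(\mathbf x)/c_i\big)>0$.

JSS do not specify the order within a queue, so we cover both meanings of first come, first served. A free unit takes the waiting customer with the earliest *stamp* and serves her to completion.

- **(Entry order.)** The stamp is the time she entered the network. Put $\kappa=L$.
- **(Local order.)** The stamp is the time she reached this resource. Put $\kappa=2^L-1$.

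Unless stated otherwise, $O(\cdot)$ hides constants that depend only on $\bar p,\underline\alpha,\bar\alpha,\bar c,\theta$. The notation $\tilde O(\cdot)$ also hides logarithms and treats the depth $L$ as fixed.

## 3 Regret, Relaxed Regret, and Unpaid Revenue

Let $Y^\pi$ be the expected revenue that policy $\pi$ collects by time $T$. Let $Y^*$ be the optimal value under full information, and put $\mathrm{Regret}(\pi,T)=Y^*-Y^\pi$. Define

$$r(\mathbf x)=\sum_j x_j\alpha_j(\mathbf x),\qquad r^*=\max_{\mathbf x}r(\mathbf x)\le \bar pJ\bar\alpha,\qquad \Delta(\mathbf x)=r^*-r(\mathbf x).$$

The *relaxed regret* of JSS is $\overline{\mathrm{Regret}}(\pi,T)=Tr^*-Y^\pi$. Let $T_{\mathbf x}$ be the number of periods in which $\mathbf x$ is posted, and let $V$ be the amount owed but unpaid at time $T$.

**Proposition 1.** *For every policy $\pi$,*

$$\mathrm{Regret}(\pi,T)\le\overline{\mathrm{Regret}}(\pi,T)=\mathbb E\sum_{\mathbf x}T_{\mathbf x}\Delta(\mathbf x)+\mathbb EV. \tag{1}$$

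*Proof.* Given the past, the customers entering in a period with price $\mathbf x$ owe $r(\mathbf x)$ in expectation. Hence $Y^\pi=\mathbb E\sum_{\mathbf x}T_{\mathbf x}r(\mathbf x)-\mathbb EV$. This is the equality in (1), and it also gives $Y^*\le Tr^*$. $\square$

## 4 Batched Bandit Algorithm

Each price has its own clock, which runs only while that price is posted. Inter-arrival times under a price are measured on its clock. We may therefore draw in advance an independent Poisson process for each pair $(\mathbf x,j)$ and reveal it as the clock of $\mathbf x$ runs. Put

$$\ell=\log(J^{1/4}T),\qquad n_0=\lceil8\ell\rceil,\qquad \varepsilon_n=\sqrt{32\ell/n},\qquad w=\lceil L\log^2T\rceil.$$

**Definition 1.** Suppose $\mathbf x$ has been posted for $t\ge1$ periods. Let $n_j$ be the number of product-$j$ arrivals in those periods and $\bar d_j$ their mean inter-arrival time. If $n_j\ge n_0$ for all $j\in\mathcal J_{\rm on}(\mathbf x)$, the *index* of $\mathbf x$ is

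$$U(\mathbf x,t)=\sum_{j\in\mathcal J_{\rm on}(\mathbf x)}\frac{x_j}{\bar d_j}\,(1+\varepsilon_{n_j}).$$

This is exactly the upper confidence bound of JSS.

**Proposition 2.** *Let $K=125\,\bar pJ\sqrt{\bar\alpha\ell}$ and $t_0=\lceil3n_0/\underline\alpha\rceil$. There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)=O(X/T^3)$, on which every index is defined after at most $t_0$ periods at its price, and*

$$r(\mathbf x)\le U(\mathbf x,t)\le r(\mathbf x)+K/\sqrt t \tag{2}$$

*for all $\mathbf x$ and all $t\le T$ at which $U(\mathbf x,t)$ is defined.*

The proof is a Chernoff bound and is given in Appendix A.

**Algorithm 1** (RNRM-UCB).

1. *Warm-up Phase.* Post each price in turn until its index is defined.
2. *Learning Phase.* For $m=1,2,\dots$, choose a price $\mathbf x_m$ of largest current index and post it throughout batch $m$. Stop at time $T$.

We consider two schedules for the length of batch $m$.

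- **(Global schedule, as published.)** The batch lasts $2^mw$ periods.
- **(Per-price schedule.)** The batch lasts $2^kw$ periods if it is the $k$-th batch given to $\mathbf x_m$.

Under either schedule the price changes $O(X\log T)$ times.

## 5 Performance Analysis

### 5.1 Bound on Unpaid Revenue

**Proposition 3.** *Let $b=2\bar c+\theta^{-1}\log(IT^4)$. Under every policy, with probability at least $1-T^{-2}$, every customer leaves within time $3\kappa b$ of entering. Moreover,*

$$\mathbb EV\le3\kappa b\,r^*+\bar p(J\bar\alpha+1).$$

*Proof Sketch.* By stability, the work that enters for a resource during any interval exceeds its capacity over that interval by at most $b$, with high probability. Counting the work done in one busy period then bounds the delay through each layer in terms of the delay through the earlier layers. The full proof is in Appendix B. $\square$

### 5.2 Regret Bounds of RNRM-UCB

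**Theorem 1.** *The following bounds hold for the relaxed regret of RNRM-UCB, and hence for its regret.*

*(a) With the per-price schedule it is $\tilde O(J\sqrt{XT})$, uniformly over instances. More precisely, it is*

$$O\Big(J\sqrt{XT\ell}+JX(\ell+L\log^2T)+J\kappa\log(IT)\Big). \tag{3}$$

*(b) With the global schedule it is $O(\sqrt T\log^{5/2}T)$ on every fixed instance, with a constant that depends on the instance. In particular, it is at most $J\sqrt{XT}\log^3T$ for all sufficiently large $T$.*

*Proof Sketch.* By (2), a price selected after $t$ periods of use has $\Delta(\mathbf x)\le K/\sqrt t$. Under the per-price schedule, every batch of a price after its first at most triples $t$, which gives (a). Under the global schedule, a suboptimal price wins a late batch only if its index lies in a very short interval above $r^*$. This is unlikely, which gives (b). The full proof is in Appendix B. $\square$

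The depth of the network enters only the last two terms of (3), which are polylogarithmic in $T$. JSS state a corresponding term that is linear in $L$. Ours is linear in $L$ for entry order and carries a factor $2^L$ for local order.

The next result shows that part (b) cannot be made uniform.

**Proposition 4.** *There are instances with $I=J=1$, $X=\lceil\log^2T\rceil$, and fixed $\bar p,\underline\alpha,\bar\alpha,\bar c,\theta$, satisfying all the assumptions of JSS, on which RNRM-UCB with the global schedule has regret at least $(1/4-o(1))T$.*

On these instances $J\sqrt{XT}=O(\sqrt T\log T)$. The step that fails in JSS is their inequality (17c). It compares the indices at the end of batch $m$, whereas the algorithm maximizes the indices at its start. Proposition 4 is proved in Appendix B and is not used for Theorem 1.

## 6 Conclusion

In this model, relaxed regret is bandit regret plus unpaid revenue. Unpaid revenue is logarithmic in $T$ however often the price changes, so no mixing estimate is needed. The reduction relies on demand being insensitive to congestion, and a model with balking or blocking would need further ideas.

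## Appendix

## A Technical Results in Section 4

*Proof of Proposition 2.*

Fix $\mathbf x$ and $j\in\mathcal J_{\rm on}(\mathbf x)$, and write $\alpha=\alpha_j(\mathbf x)$. Let $S_n$ be the $n$-th arrival time of product $j$ on the clock of $\mathbf x$. Then $Z_n=\alpha S_n/n$ is the mean of $n$ independent unit exponentials.

Let $h(z)=z-1-\log z$. Markov's inequality applied to $\exp((1-1/z)nZ_n)$ bounds both $\mathbb P(Z_n\ge z)$ for $z>1$ and $\mathbb P(Z_n\le z)$ for $0<z<1$ by $e^{-nh(z)}$. For $0\le\varepsilon\le2$,

$$h(1+\varepsilon)=\int_0^\varepsilon\frac{u\,du}{1+u}\ge\frac{\varepsilon^2}6,\qquad h(e^{-\varepsilon})\ge\frac{\varepsilon^2}2-\frac{\varepsilon^3}6\ge\frac{\varepsilon^2}6.$$

For $n\ge n_0$ we have $\varepsilon_n\le2$. Therefore

$$e^{-\varepsilon_n}\le Z_n\le1+\varepsilon_n \tag{4}$$

fails with probability at most $2e^{-16\ell/3}\le2/(JT^4)$. Let $\mathcal G$ be the event that (4) holds for all these pairs $(\mathbf x,j)$ and all $n_0\le n\le N:=n_0+\lceil8\bar\alpha T\rceil$. A union bound gives $\mathbb P(\mathcal G^c)=O(X/T^3)$.

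Assume $\mathcal G$. Then $S_{n_0}\le3n_0/\alpha\le t_0$, which is the first claim. Also $S_N\ge e^{-2}N/\alpha>T$. So if $U(\mathbf x,t)$ is defined and $t\le T$, the count $n=n_j$ satisfies $n_0\le n<N$, and

$$t<S_{n+1}\le3(n+1)/\alpha\le4n/\alpha.$$

The $j$-th term of the index equals $x_j\alpha(1+\varepsilon_n)/Z_n$. By (4), it lies between $x_j\alpha$ and $x_j\alpha(1+\varepsilon_n)e^{\varepsilon_n}$. Convexity gives $(1+\varepsilon)e^\varepsilon\le1+11\varepsilon$ on $[0,2]$. Hence this term exceeds $x_j\alpha$ by at most

$$11\,\bar p\,\alpha\varepsilon_n\le11\,\bar p\sqrt{128\,\alpha\ell/t}\le125\,\bar p\sqrt{\bar\alpha\ell/t}.$$

Summing over $j$ proves (2). **Q.E.D.**

## B Technical Results in Section 5

*Proof of Proposition 3.*

**Incoming work.** Let $W_{it}$ be the total service time needed at resource $i$ by the customers who enter the network in period $t$. Condition on the price $\mathbf x$ of that period and on the whole past, including the service requirements of earlier customers. Then $W_{it}$ is zero if $\lambda_i(\mathbf x)=0$. Otherwise it is compound Poisson, and Assumption 3 gives

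$$\log\mathbb E\big[e^{\theta W_{it}}\mid\text{past},\mathbf x\big]=\frac{\theta\lambda_i(\mathbf x)}{\mu_i(\mathbf x)-\theta}\le\theta c_i.$$

Iterating, $\mathbb E\exp\big(\theta\sum_t(W_{it}-c_i)\big)\le1$ when $t$ runs over any fixed block of consecutive periods. There are $I$ resources and at most $T^2$ blocks. By Markov's inequality, on an event $\mathcal H$ of probability at least $1-T^{-2}$, all the sums $\sum_t(W_{it}-c_i)$ are at most $\theta^{-1}\log(IT^4)$.

An interval $[s,s']$ meets at most $s'-s+2$ periods. So on $\mathcal H$, for every $i$ and all real $s\le s'$,

$$\text{customers entering during }[s,s']\text{ bring at most }c_i(s'-s)+b\text{ work for resource }i. \tag{5}$$

Taking $s=s'$ shows that every service time is at most $b$.

**One busy period.** Assume $\mathcal H$. Suppose that every customer finishes all her services in layers below $l$ within time $D$ of entering. For $l=1$ this holds with $D=0$.

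Consider a customer who enters at time $t$, reaches a layer-$l$ resource $i$ at time $u\le t+D$, and starts service there at time $v$. Let $a\in\{t,u\}$ be her stamp. We claim that

$$v\le a+D+2b. \tag{6}$$

This is clear if $v=u$. Otherwise, call a customer of resource $i$ *senior* if her stamp there is at most $a$. Let $s\le u$ be the earliest time such that some senior customer is waiting at $i$ at every moment of $[s,v)$. All $c_i$ units are busy throughout $[s,v)$, and they serve two kinds of customers.

- At most $c_i$ customers began service before $s$. They account for at most $c_ib$ work.
- Every other customer begins service in $[s,v)$, so she is senior. By the minimality of $s$, she reached $i$ no earlier than $s$. Hence she entered the network during $[s-D,a]$.

By (5),

$$c_i(v-s)\le c_ib+c_i(a-s+D)+b,$$

which proves (6).

Our customer thus leaves $i$ by time $a+D+3b$. The bound $D$ therefore extends through layer $l$ as $D+3b$ for entry order, where $a=t$. It extends as $2D+3b$ for local order, where $a\le t+D$. After $L$ layers it equals $3\kappa b$.

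**Unpaid revenue.** On $\mathcal H$, only customers who entered after $T-3\kappa b$ can be unpaid at $T$. The expected amount owed by all such customers is at most $3\kappa b\,r^*$.

In every case $V\le\bar pA$, where the total number $A$ of customers is stochastically dominated by a Poisson variable of mean $J\bar\alpha T$. By Cauchy–Schwarz,

$$\mathbb E[V\mathbf 1_{\mathcal H^c}]\le\bar p\sqrt{\mathbb EA^2}\,/\,T\le\bar p(J\bar\alpha+1).$$

Adding the two contributions completes the proof. **Q.E.D.**

*Proof of Theorem 1.*

Proposition 3 bounds the term $\mathbb EV$ in (1) by $O(J\kappa\log(IT))$. The event $\mathcal G^c$ contributes at most $r^*T\,\mathbb P(\mathcal G^c)=O(JX/T^2)$ to the other term. It remains to bound $\sum_{\mathbf x}T_{\mathbf x}\Delta(\mathbf x)$ on $\mathcal G$.

Suppose $\mathbf x$ is selected after having been posted for $t$ periods. Its index is at least that of an optimal price, so (2) gives

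$$r^*\le U(\mathbf x,t)\le r(\mathbf x)+K/\sqrt t,\qquad\text{and hence}\qquad\Delta(\mathbf x)\le K/\sqrt t. \tag{7}$$

**(a) Per-price schedule.** If $\mathbf x$ receives at most one batch, then $T_{\mathbf x}\le t_0+2w$. If it receives $k\ge2$ batches, apply (7) at the start of the last one. At that point $t\ge2^{k-1}w$, so $T_{\mathbf x}\le t+2^kw\le3t$ and $T_{\mathbf x}\Delta(\mathbf x)\le K\sqrt{3T_{\mathbf x}}$. By Cauchy–Schwarz,

$$\sum_{\mathbf x}T_{\mathbf x}\Delta(\mathbf x)\le K\sqrt{3XT}+r^*X(t_0+2w).$$

This proves (3). If $X\le T$, then $X\le\sqrt{XT}$, so (3) is $\tilde O(J\sqrt{XT})$. If $X>T$, the trivial bound $r^*T$ suffices.

**(b) Global schedule.** Constants may now depend on the instance. Put $w_m=2^mw$. On $\mathcal G$, the warm-up and the first $X$ batches last $O(\log^2T)$ periods in total. So let $m>X$, and set $\eta_m=K/\sqrt{w_{m-X}}$.

We claim that on $\mathcal G$ the index of $\mathbf x_m$ at its selection lies in $[r^*,r^*+\eta_m]$. The lower bound is (7). By (2), a price that has completed one of the batches $m-X,\dots,m-1$ has index at most $r^*+\eta_m$ from then on. This settles the claim if $\mathbf x_m$ is such a price. If it is not, those $X$ batches used at most $X-1$ prices, so some price was selected twice. That price had the largest index at its second selection, and the index of $\mathbf x_m$ has not changed since. The claim follows.

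Now fix $\mathbf x$ with $\Delta(\mathbf x)>0$. We may assume $x_j>0$ for some $j\in\mathcal J_{\rm on}(\mathbf x)$. Otherwise its index is $0<r^*$, and it is never selected on $\mathcal G$.

Fix an integer $t$. Condition on the arrival processes of the other products and on $n_j=n\ge n_0$. The last product-$j$ arrival time $S_n$ is then the maximum of $n$ uniform points in $[0,t]$. So $1/\bar d_j=n/S_n$ has density

$$\frac ny\Big(\frac n{ty}\Big)^n\le t\qquad(y\ge n/t).$$

The index is an affine function of $1/\bar d_j$ with slope at least $x_j$. Thus, with probability at most $t\eta_m/x_j$, the index $U(\mathbf x,t)$ is defined and lies in $[r^*,r^*+\eta_m]$.

By (7), on $\mathcal G$ the price $\mathbf x$ can be selected only at integers $t\le K^2/\Delta(\mathbf x)^2$. A union bound over these integers gives

$$\mathbb P(\mathcal G,\ \mathbf x_m=\mathbf x)\le\frac{K^4\eta_m}{x_j\Delta(\mathbf x)^4}=O\Big(\frac{\log^{5/2}T}{\sqrt{w_m}}\Big).$$

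Batch $m$ can begin only if $w_m<2T$, and it contributes at most $r^*w_m$. Summing over $\mathbf x$ and $m$, the expected contribution of these batches is

$$O(\log^{5/2}T)\sum_{m:\,w_m<2T}\sqrt{w_m}=O(\sqrt T\log^{5/2}T).$$

**Q.E.D.**

*Proof of Proposition 4.*

Take one product and one server, with arrival rate $1$ and service rate $2$ under every candidate price. The candidates are the price $2$ and $X-1$ distinct prices in $[1,3/2]$, and the turn-off price is $3$. The routing and change-of-rate assumptions of JSS hold trivially. Here $r^*=2$, and every other candidate has $\Delta\ge1/2$.

The warm-up index of a price $x$ is $x(1+\varepsilon_n)/Z_n$. The overshoot $n-n_0$ is at most the number of arrivals in $(S_{n_0},S_{n_0}+1]$, which is Poisson with mean $1$. As $T\to\infty$, it follows that $\varepsilon_n\to2$ and $Z_n\to1$ in probability. So the factor $(1+\varepsilon_n)/Z_n$, whose law is the same for every price, tends to $3$. By Markov's inequality, with probability $1-o(1)$, more than $X/2$ prices have a warm-up index above $5/2$. Assume this event and $\mathcal G$, and let $T$ be large.

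There are at most $\log_2(2T)<X/2$ batches. So at the start of each batch, some price that has never been selected still has index above $5/2$. After one batch, the optimal price has index at most $2+K/\sqrt{2w}=2+o(1)$ by (2). It is therefore selected at most once.

Batch $m$ has length at most $w_m$ and follows $w_m-2w$ periods of earlier batches. Hence no batch occupies more than $T/2+w$ periods of the horizon. Suboptimal prices are thus posted for at least $T/2-w-t_0$ periods, and (1) shows that the relaxed regret is at least $(1/4-o(1))T$.

Finally, Propositions 1 and 3 applied to the constant price $2$ give $Y^*\ge2T-O(\log T)$. The same lower bound therefore holds for the regret. **Q.E.D.**
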